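\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\QQ{\mathbb{Q}}
\newcommand\cO{\mathcal{O}}
\newcommand\cH{\mathcal{H}}
\newcommand\cG{\mathcal{G}}
\newcommand\cD{\mathcal{D}}
\newcommand\cL{\mathcal{L}}
\newcommand\cM{\mathcal{M}}
\newcommand\KL{\mathrm{KL}}
\newcommand\SCR{\Sigma_{\mathrm{CR}}}

\title{\LARGE\bf Failure Exponents and Horizon Selection for a Class of Subspace Identification Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to system-dependent constants in the exponent, how the failure probability of subspace identification depends on the sample size $N$, the horizons $f,p$ and the weighting. The system is stable, stationary, minimal and of known order $n$, with a stable predictor and white Gaussian inputs and innovations. The horizons satisfy $n<f\le p$ and $\beta\log N\le p\le N^{1/20}$. With the MOESP or CVA weighting, an error larger than a small $\epsilon\ge p^3/\sqrt N$ has probability $\exp(-\Theta(N\min\{\epsilon^2,1/f\}))$. Without weighting, for fixed small $\epsilon$ and $f$ above a system-dependent constant, it has probability $\exp(-\Theta(N\log^2(\mathrm ep/f)/p))$. Unless the system is exactly ARX, no deterministic choice of $f$ makes CVA both asymptotically efficient and exponentially consistent. We give a data-driven choice that does. Its error obeys a Gaussian tail bound with the Cram\'er-Rao variance, up to a higher-order term, at all failure probabilities down to $\mathrm e^{-cN}$.
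\end{abstract}

\section{Introduction}

Subspace identification methods (SIMs) estimate a state-space model through linear regressions and one singular value decomposition (SVD) \cite{VODM95,Qin05}. The user selects a past horizon $p$, a future horizon $f$ and two weighting matrices. Asymptotic theory favors long horizons. For white inputs, the canonical variate analysis (CVA) weighting \cite{Larimore90} minimizes the asymptotic variance, which then decreases with $f$ \cite{BauerLjung02}. Without inputs, CVA with growing horizons is asymptotically equivalent to maximum likelihood \cite{Bauer05}.

Finite sample theory asks instead for an error bound that holds with probability $1-\delta$ \cite{Tsiamis19,Oymak19,Lee22}. He, Ziemann, Rojas and Hjalmarsson \cite{He24} obtained such a bound for an unweighted version of PARSIM \cite{Qin05}, a method that fits a bank of ARX models. Their burn-in time contains the product $(p+f)\log(1/\delta)$. They closed with three questions: how tight the bounds are, how $f$ should be selected, and how the weightings compare. The sequel \cite{He25} extends the upper bounds to the usual weightings and realization steps.

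Upper bounds alone cannot answer these questions. Nor can lower bounds that hold for all estimators \cite{Jedra19,Lee22}, because horizons and weightings belong to the algorithm. One needs bounds from both sides on the failure probability of the algorithm itself. We know of no such result for SIMs.

We consider stable, stationary systems of known order with white Gaussian inputs, under Assumptions \ref{A1} and \ref{A2}. Our contributions are the following.
\begin{enumerate}
\item We find the order of the failure exponent. With the MOESP or CVA weighting it is $\min\{\epsilon^2,1/f\}$, whatever the admissible past horizon (Theorem \ref{T1}). For the unweighted method of \cite{He24}, with fixed small $\epsilon$ and $f$ above a constant, it is $\log^2(\mathrm ep/f)/p$ (Theorem \ref{T2}).
\item We show that variance and confidence conflict. Unless the predictor has finite memory, CVA with a deterministic horizon is efficient exactly when $f\to\infty$, and exponentially consistent exactly when $f$ stays bounded (Theorem \ref{T3}).
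\item We remove the conflict by selecting $f$ from the data. The rule uses neither $\delta$ nor any system constant beyond the order. It attains the Cram\'er-Rao bound and, as $\epsilon\to0$, the best failure exponent available to any consistent estimator, with the exact constant (Theorem \ref{T4}).
\end{enumerate}

Several ideas are borrowed. The change of measure and the optimality criterion are Bahadur's \cite{Bahadur60}. That a Gaussian process can show a spurious spectral line at a finite exponential cost is familiar from large deviation theory \cite{DV85,BGR97}. Our selection rule is of Lepski's type \cite{Lepski90}, and the aim of serving all confidence levels with one estimator comes from \cite{DLLO16}. The variance calculation in Section \ref{S4C} is close in spirit to \cite{BauerLjung02,Bauer05}. The work here lies in controlling the remainder, and in showing when it takes over, at exponentially small probabilities.

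Section \ref{S2} describes the algorithms and the problem. Sections \ref{S3} and \ref{S4} analyze the regression and realization steps. Section \ref{S5} determines the exponents, Section \ref{S6} treats the selection of $f$, and Section \ref{S7} lists what remains open.

\textit{Notations:} $\norm{\cdot}$ is the Euclidean or spectral norm, $X^\dagger$ is the pseudo-inverse, $\sigma_n(X)$ is the $n$-th singular value, and $P_X$ is the orthogonal projector onto the row space of $X$. The letters $c,\bar c$ denote positive constants that may change between lines. These, and the constants hidden in $\lesssim$, $\asymp$, $\cO$ and $\Theta$, depend only on the system and on the number $\rho$ fixed below, unless stated otherwise. They can be taken uniform over a small neighborhood of the system. Spectral densities are normalized so that their mean over the circle is the covariance.

\section{Preliminaries}\label{S2}

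\subsection{Model and Assumptions}

The data come from the innovations model
\begin{equation}\label{sys}
x_{k+1}=Ax_k+Bu_k+Ke_k,\qquad y_k=Cx_k+e_k,
\end{equation}
with $n\ge1$ states and at least one input. Put $A_c=A-KC$.

\begin{assumption}\label{A1}
\begin{enumerate}
\item $A$ and $A_c$ have spectral radius less than one.
\item $(A,[B\ K])$ is controllable, $(A,C)$ is observable, and $n$ is known.
\item $e_k\sim\mathcal N(0,\sigma_e^2I)$ and $u_k\sim\mathcal N(0,\sigma_u^2I)$ are mutually independent i.i.d.\ sequences, with $\sigma_e,\sigma_u>0$.
\item The system is in its stationary regime.
\end{enumerate}
\end{assumption}

This is the setting of \cite{He24}, except that poles on the unit circle are excluded and the initial state is stationary. Fix $\rho<1$ larger than both spectral radii, and put $\beta=2/\log(1/\rho)$.

\begin{assumption}\label{A2}
The horizons satisfy $n<f\le p$ and $\beta\log N\le p\le N^{1/20}$, and $N$ exceeds a system-dependent constant.
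\end{assumption}

It follows that $\norm{A_c^p}\lesssim N^{-2}$. The spectral density of $(y_k,u_k)$ lies between $cI$ and $\bar cI$. The covariances $\Sigma_x$ of $x_k$ and $\Sigma_r$ of $r_k=(x_k,u_k,y_k)$ are positive definite. With $F=[A_c\ B\ K]$ and $J=[I\ 0\ C^\top]^\top$,
\begin{equation}\label{FJ}
x_{k+1}=Fr_k,\qquad r_k=Jx_k+(0,u_k,e_k),\qquad FJ=A.
\end{equation}

\subsection{A Recap of the Algorithms}

We observe $(y_k,u_k)$ for $1-p\le k\le N+p-1$. The \emph{data matrix} of a process $a_k$ is $N^{-1/2}[a_1\ \cdots\ a_N]$. Let $X$ and $Z$ be the data matrices of $x_k$ and of
\[
z_k=(y_{k-1},u_{k-1},\dots,y_{k-p},u_{k-p}).
\]
Let $Y_{(j)}$ be that of $y_{k+j}$, and let $Y_i$ stack $Y_{(0)},\dots,Y_{(i-1)}$. The same notation is used for $u$, $e$ and $x$. Thus $U_i$ always contains future inputs. Iterating \eqref{sys} gives
\begin{equation}\label{ext}
Y_f=\Gamma X+GU_f+HE_f,\qquad X=LZ+A_c^pX_{(-p)}.
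\end{equation}
Here $\Gamma$ has block rows $CA^j$, $0\le j<f$, and $L$ has block columns $A_c^j[K\ B]$, $0\le j<p$. The matrices $G$ and $H$ are block lower-triangular Toeplitz, and the blocks of $H$ are $H_0=I$ and $H_j=CA^{j-1}K$. Both $H$ and $H^{-1}$ have exponentially decaying blocks, and $\Gamma_c=H^{-1}\Gamma$ has block rows $CA_c^j$. The $n$ nonzero singular values of $\cH=\Gamma L$ lie in $[c,\bar c]$.

\textit{Regression.} Block row $i$ of $\hat\cH$ is the coefficient of $Z$ in the least-squares regression of $Y_{(i-1)}$ on $(Z,U_i)$, as in PARSIM, or on $(Z,U_f)$, as in the classical projection. All our results hold for both choices.

\textit{Weighted SVD.} Let $\hat U$ contain the $n$ leading left singular vectors of $W_1\hat\cH W_2$, and put $\Omega=W_1^2$. Let $\hat\Gamma$ be any basis of the range of $W_1^{-1}\hat U$, and set
\begin{equation}\label{Lhat}
\hat L=(\hat\Gamma^\top\Omega\hat\Gamma)^{-1}\hat\Gamma^\top\Omega\hat\cH .
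\end{equation}
Up to a change of state basis, these are the usual factors of the truncated SVD. With $\Pi=I-P_{U_f}$, the weightings are
\[
\begin{array}{lll}
\text{unweighted:}&W_1=I,&W_2=I,\\
\text{MOESP:}&W_1=I,&W_2=(Z\Pi Z^\top)^{1/2},\\
\text{CVA:}&W_1=(Y_f\Pi Y_f^\top)^{-1/2},&W_2=(Z\Pi Z^\top)^{1/2}.
\end{array}
\]
In the last two cases, $\hat U$ also contains the leading left singular vectors of $W_1\hat\cH Z\Pi$.

\textit{Realization.} There are two standard versions.
\begin{itemize}
\item \emph{Shift realization.} $\hat C$ is the first block of $\hat\Gamma$, $[\hat K\ \hat B]$ is the first block of $\hat L$, and $\hat A=(\underline I\hat\Gamma)^\dagger\bar I\hat\Gamma$. Here $\underline I$ deletes the last block row and $\bar I$ deletes the first.
\item \emph{State realization.} Put $\hat x_k=\hat Lz_k$. Over $1\le k<N$, regress $y_k$ on $\hat x_k$ to get $\hat C$, and regress $\hat x_{k+1}$ on $(\hat x_k,u_k,y_k)$ to get $\hat F=[\hat A_c\ \hat B\ \hat K]$. Set $\hat A=\hat A_c+\hat K\hat C$.
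\end{itemize}
The algorithm of \cite{He24} is unweighted PARSIM with the shift realization. By \emph{the CVA method} we mean the CVA weighting with the state realization.

\subsection{Problem and Roadmap}\label{S2C}

We measure the error on the vector $m$ that collects the Markov parameters $CA^j[B\ K]$, $0\le j<2n$. Locally this is equivalent to the error in the system matrices up to similarity.

To see this, let $O$ and $\mathcal C$ be the $n$-step observability and controllability matrices of $(A,[B\ K],C)$, and use primes for another model of order $n$. The Hankel matrices $\mathsf H'=O'\mathcal C'$ and $\mathsf H'_+=O'A'\mathcal C'$ are linear in $m'$. If $m'$ is near $m$, then $T=O^\dagger O'$ is invertible and
\[
TA'T^{-1}=O^\dagger\mathsf H'_+\mathcal C^\dagger\,(O^\dagger\mathsf H'\mathcal C^\dagger)^{-1}.
\]
The matrices $T[B'\ K']$ and $C'T^{-1}$ are likewise smooth functions of $m'$.

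We need two consequences. First, for a small constant $\epsilon_0>0$,
\begin{equation}\label{det}
\norm{\hat m-m}\le\epsilon_0\ \Longrightarrow\ |\det(I-\hat A)|>\tfrac12|\det(I-A)|.
\end{equation}
Second, let $\cD$ be the Jacobian of $m$ with respect to $\theta=(F,C)$. Differentiating the formulas above shows that $\ker\cD$ consists of the infinitesimal similarities
\begin{equation}\label{gauge}
(\Upsilon F-[A_c\Upsilon\ 0\ 0],\ -C\Upsilon),\qquad\Upsilon\in\mathbb R^{n\times n}.
\end{equation}

Our object of study is the \emph{failure exponent}
\[
I_N(\epsilon)=-\frac1N\log\PP(\norm{\hat m-m}>\epsilon).
\]
A method is \emph{exponentially consistent} if $\liminf_NI_N(\epsilon)>0$ for all $\epsilon>0$.

Let $\psi_k$ be the Jacobian of the one-step prediction $Cx_k$ with respect to $\theta$, the data being held fixed. Put
\[
\cM=\E\psi_k^\top\psi_k,\qquad\SCR=\sigma_e^2\,\cD\cM^\dagger\cD^\top .
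\]
This is the Cram\'er-Rao matrix for $m$. A method is \emph{efficient} if $\sqrt N(\hat m-m)$ converges in law to $\mathcal N(0,\SCR)$.

We first build an event of probability at least $1-\mathrm e^{-N\eta}$ on which the noise in each ARX model has size $\sqrt\eta$. We then show that the weighted methods have error $\cO(\sqrt\eta)$ on this event, provided $f\eta$ is small. For the converse bounds, we construct disturbances that make the SVD retain a spurious mode.

\section{High-Confidence Analysis of the ARX Models}\label{S3}

In Sections \ref{S3} and \ref{S4}, $p^3\le t\le N$ and $\eta=t/N$.

\subsection{Sample Covariances}

For a standard Gaussian vector $g$ and a symmetric matrix $S$, the variable $q=g^\top Sg$ has variance $2\norm S_F^2$. For all $x>0$ it satisfies \cite[Example 2.12]{BLM13}
\begin{equation}\label{chaos}
\PP\big(q-\E q>\sqrt{2x\operatorname{Var}q}+2\norm Sx\big)\le\mathrm e^{-x}.
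\end{equation}

\begin{lemma}\label{L1}
Let $a_k,b_k$ be centered, jointly stationary Gaussian processes of dimension $\cO(p)$. Suppose that $\norm{\E a_ka_k^\top}\lesssim1$ and that their spectral densities have norms at most $s_a,s_b$. With probability at least $1-\mathrm e^{-3t}$,
\[
\Big\lVert\frac1N\sum_{k=1}^Na_kb_k^\top-\E a_kb_k^\top\Big\rVert\lesssim\sqrt{s_b\eta}+\sqrt{s_as_b}\,\eta .
\]
\end{lemma}

\begin{proof}
Project both processes on fixed unit vectors, and write the resulting vectors in $\mathbb R^N$ as $S_ag$ and $S_bg$. Then $\norm{S_a}_F^2\lesssim N$, $\norm{S_a}^2\le s_a$ and $\norm{S_b}^2\le s_b$. Apply \eqref{chaos} with $x=4t$ to the symmetric part of $S_a^\top S_b/N$. A union bound over $1/4$-nets, of total size $\mathrm e^{\cO(p)}\le\mathrm e^t$, finishes the proof.
\end{proof}

\subsection{Persistence of Excitation}

Let $\Phi=[Z^\top\ U_p^\top]^\top$ be the largest regressor matrix in the bank. Earlier bounds keep $\lambda_{\min}(\Phi\Phi^\top)$ above a constant when $p\eta$ is small \cite{Ziemann23,Lee22,He24}. We need to know what happens beyond that point.

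\begin{lemma}\label{L2}
With probability at least $1-\mathrm e^{-2t}$,
\[
c\,\mathrm e^{-68\sqrt{p\eta}}I\preccurlyeq\Phi\Phi^\top\preccurlyeq\bar c\,pI .
\]
\end{lemma}

\begin{proof}
The upper bound follows from Lemma \ref{L1} with $s_a=s_b\lesssim p$.

For the lower bound, fix a unit vector $a$. The process with data matrix $a^\top\Phi$ has spectral density at least $c_0g(\omega)$. Here $c_0>0$ is a constant, and $g\ge0$ is a trigonometric polynomial of degree at most $2p$ with mean one. Choose $\lambda>0$ so that $\log(1+\lambda g)$ has mean $16\eta$.

By the Fej\'er-Riesz theorem, $1+\lambda g=|b|^2$ on the circle, where $b$ is a polynomial of degree at most $2p$ without zeros in the closed disk. The function $h=\log|b|^2$ is harmonic and nonnegative in the disk, and $h(0)=16\eta$. Harnack's inequality gives $h\le32\eta/\alpha$ on the circle of radius $1-\alpha$. In passing from that circle to the unit circle, the maximum of $|b|$ grows by at most the factor $(1-\alpha)^{-2p}$. With $\alpha=\frac12\sqrt{\eta/p}$, we get on the unit circle
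\[
h\le32\eta/\alpha+8p\alpha=68\sqrt{p\eta}=:h_*.
\]
Taking means in $\lambda g=\mathrm e^h-1\le h\,\mathrm e^{h_*}$ gives $\lambda\le16\eta\,\mathrm e^{h_*}$.

The determinant of an $N\times N$ Toeplitz covariance matrix is at least the $N$-th power of the geometric mean of its density. Indeed, each finite-past prediction variance is at least the Kolmogorov-Szeg\H{o} value. Therefore
\[
\E\exp\Big(-\frac{N\lambda}{2c_0}\norm{a^\top\Phi}^2\Big)\le\mathrm e^{-8t}.
\]
For $\mu=c_0\mathrm e^{-h_*}/2$, Markov's inequality gives $\PP(\norm{a^\top\Phi}^2\le\mu)\le\mathrm e^{-4t}$.

Finally take a net of the sphere with mesh $\frac12\sqrt{\mu/(\bar cp)}$. Its size is $\exp\cO(p^{3/2})\le\mathrm e^t$. A union bound, together with the upper bound on $\Phi\Phi^\top$, gives $\Phi\Phi^\top\succcurlyeq\mu I/4$.
\end{proof}

\subsection{Stochastic Error and Truncation Bias}

For $n<f\le\infty$, define
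\[
\lambda_k^f=\sum_{0\le j<f}(CA_c^j)^\top e_{k+j},\qquad Q_f=\sum_{0\le j<f}(CA_c^j)^\top CA_c^j\succcurlyeq cI .
\]
Write $\lambda_k=\lambda_k^\infty$, so that $\lambda^f_k=\lambda_k-(A_c^f)^\top\lambda_{k+f}$. For $f\le p$, we call
\[
(r_{k-1},r_k,\lambda_k,\lambda_{k+f})\quad\text{and}\quad(x_k,e_k,\dots,e_{k+f-1},u_k,\dots,u_{k+f-1})
\]
the \emph{short} and the \emph{long} process. Both have bounded covariance. Their spectral densities are $\cO(1)$ and $\cO(f)$, respectively. Let $V$ be the data matrix of $(e_{k-1},u_{k-1})$, and let $Z_-$ be $Z$ without the rows for $(y_{k-1},u_{k-1})$.

\begin{lemma}\label{L3}
There is an event $\cG_\eta$ of probability at least $1-\mathrm e^{-t}$ on which the bounds of Lemma \ref{L2} and the following statements hold.
\begin{enumerate}
\item[(a)] For $0\le j<p$, the norms of $E_{(j)}P_\Phi$, $U_{(j)}P_Z$ and $VP_{Z_-}$ are $\cO(\sqrt\eta)$.
\item[(b)] For all $f\le p$ with $f\eta\le1$, the short-short and long-short sample covariances are within $\cO(\sqrt\eta)$ of their means. The long-long one is within $\cO(\sqrt{f\eta})$ of its mean.
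\item[(c)] $\norm{r_k}+\norm{\lambda_k}\lesssim\sqrt t$ for $1-p\le k\le N+p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (b) is Lemma \ref{L1}. Part (c) follows from Gaussian tails, since $\log N\lesssim p$.

For (a) we use \cite[Theorem 1]{APS11}. Let $\varepsilon_k$ be conditionally $\mathcal N(0,\sigma^2)$, let $\phi_k$ be predictable, and put $S=\sum_{k\le N}\phi_k\phi_k^\top$. For fixed $S_0\succ0$, with probability at least $1-\mathrm e^{-3t}$,
\[
\Big\lVert(S_0+S)^{-1/2}\sum_{k\le N}\phi_k\varepsilon_k\Big\rVert^2\le\sigma^2\big(\log\det(I+S_0^{-1}S)+6t\big).
\]
Apply this to each noise coordinate. For $E_{(j)}$, condition on the whole input sequence and reveal $e_{k+j}$ at step $k$. For $U_{(j)}$, exchange the roles of $e$ and $u$. For $V$, use the natural filtration.

Take $S_0$ equal to $N$ times the lower bound in Lemma \ref{L2}. On the event of that lemma, $S_0+S\preccurlyeq2S$ and the log-determinant is $\cO(p^{3/2})\le t$. This proves (a). The total failure probability is at most $\mathrm e^{-2t}+\cO(p)\mathrm e^{-3t}\le\mathrm e^{-t}$.
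\end{proof}

\begin{remark}\label{R1}
By (c), $\norm{X-LZ}\lesssim N^{-3/2}$ on $\cG_\eta$. Similarly, the data matrix $R_-$ of $r_{k-1}$ satisfies $\norm{R_--R_-P_Z}\lesssim N^{-3/2}$. Since $\eta\ge p^3/N$, these truncation errors are absorbed by all remainders in Section \ref{S4}, and we omit them there.
\end{remark}

The noise in the $i$-th ARX model is $\mathcal E_i=\sum_{j<i}H_jE_{(i-1-j)}+CA^{i-1}(X-LZ)$. The blocks $H_j$ are summable, so on $\cG_\eta$,
\begin{equation}\label{row}
\norm{\mathcal E_iP_\Phi}\lesssim\sqrt\eta,\qquad1\le i\le p .
\end{equation}

\section{Robustness of the Realization}\label{S4}

In this section $s=\sqrt{f\eta}\le c_1$, where $c_1$ is a sufficiently small constant.

\subsection{Weighted SVD}

Stacking \eqref{row} costs a factor $\sqrt f$. The next lemma shows that this factor enters only at second order.

\begin{lemma}\label{L4}
Use the MOESP or CVA weighting. On $\cG_\eta$, the state basis can be chosen so that $\hat\Gamma-\Gamma$ and $\tilde X=(\hat L-L)Z$ are both $\cO(\sqrt\eta)$. For the CVA weighting,
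\begin{equation}\label{Xt}
\tilde X=Q_f^{-1}\Gamma_c^\top E_fP_Z+\cO(s\sqrt\eta).
\end{equation}
\end{lemma}

\begin{proof}
\textit{Regression error.} Lemma \ref{L3} gives $U_fU_f^\top\succcurlyeq cI$, and hence
\[
\norm{P_ZP_{U_f}}\lesssim s,\qquad\norm{XP_{U_f}}\lesssim\sqrt\eta .
\]
Let $\Delta=(\hat\cH-\cH)Z$, with block rows $\Delta_i$. The projection of $\mathcal E_i$ on the regressors of the $i$-th model equals $\Delta_i+\Delta_i'$, where the rows of $\Delta'_i$ lie in the row space of $U_f$. The two row spaces are nearly orthogonal, so \eqref{row} gives $\norm{\Delta_i}+\norm{\Delta_i'}\lesssim\sqrt\eta$. Multiplying the decomposition by $P_Z$ and by $X^\top$ gives
\[
\Delta_i=\mathcal E_iP_Z+\cO(s\sqrt\eta),\qquad\Delta_iX^\top=\mathcal E_iX^\top+\cO(\eta).
\]
By Lemma \ref{L3}(b), $\norm{E_fX^\top}\lesssim\sqrt\eta$. It follows that
\begin{equation}\label{D1}
\norm\Delta\lesssim s,\qquad\norm{\Delta\Pi X^\top}\lesssim\sqrt\eta+\sqrt f\eta\lesssim\sqrt\eta .
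\end{equation}
Moreover, if the block rows of a matrix $\Psi$ satisfy $\sum_i\norm{\Psi_i}\lesssim1$, then
\begin{equation}\label{D2}
\Psi^\top\Delta=\Psi^\top HE_fP_Z+\cO(s\sqrt\eta)=\cO(\sqrt\eta).
\end{equation}

\textit{Left weight.} We claim that, for one such $\Psi$,
\begin{equation}\label{Om}
cI\preccurlyeq\Omega\preccurlyeq\bar cI,\qquad\Omega\Gamma=\Psi+\cO(\sqrt\eta).
\end{equation}
For MOESP take $\Psi=\Gamma$. For CVA let $\Sigma_y=\Gamma\Sigma_x\Gamma^\top+\sigma_e^2HH^\top$ and
\begin{equation}\label{Psi}
\Psi=\Sigma_y^{-1}\Gamma=H^{-\top}\Gamma_c(\Sigma_xQ_f+\sigma_e^2I)^{-1}.
\end{equation}
The identity is checked by multiplying by $\Sigma_y$, and it shows that the blocks of $\Psi$ decay exponentially.

Put $Y^\circ=\Gamma X+HE_f$, so that $\Omega^{-1}=Y^\circ\Pi Y^{\circ\top}$. The matrix $Y^\circ$ is a bounded linear function of the long process. By \eqref{Psi}, $\Psi^\top Y^\circ$ is a bounded linear function of the short process. Both are uncorrelated with the future inputs. Lemma \ref{L3}(b) gives $\Omega^{-1}=\Sigma_y+\cO(s)$ and $\Omega^{-1}\Psi=\Gamma+\cO(\sqrt\eta)$. This proves \eqref{Om}.

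\textit{Singular subspace.} Write $D=W_1\hat\cH Z\Pi=D_0+D_1$, with $D_0=W_1\Gamma X\Pi$ and $D_1=W_1\Delta\Pi$. Let $D_0=U_*\Sigma_*V_*^\top$ be the compact SVD. Then $cI\preccurlyeq\Sigma_*\preccurlyeq\bar cI$ and $\sigma_{n+1}(D)\le\norm{D_1}\lesssim s$. By \eqref{D1}--\eqref{Om}, both $D_1V_*$ and $U_*^\top D_1$ are $\cO(\sqrt\eta)$. Hence
\[
DD^\top U_*-U_*\Sigma_*^2=D_1V_*\Sigma_*+DD_1^\top U_*=\cO(\sqrt\eta).
\]
Multiplying by $I-\hat U\hat U^\top$ and using the gap between $\Sigma_*$ and $\sigma_{n+1}(D)$ gives $\norm{(I-\hat U\hat U^\top)U_*}\lesssim\sqrt\eta$.

Choose $\hat\Gamma=W_1^{-1}\hat U\hat U^\top W_1\Gamma=\Gamma+\cO(\sqrt\eta)$. Then $\hat\Gamma^\top\Omega\Gamma=\hat\Gamma^\top\Omega\hat\Gamma$, so \eqref{Lhat} gives
\[
\tilde X=(\hat\Gamma^\top\Omega\hat\Gamma)^{-1}\hat\Gamma^\top\Omega\Delta=(\Psi^\top\Gamma)^{-1}\Psi^\top\Delta+\cO(s\sqrt\eta).
\]
Now apply \eqref{D2}. For CVA, \eqref{Psi} gives $(\Psi^\top\Gamma)^{-1}\Psi^\top H=Q_f^{-1}\Gamma_c^\top$, which proves \eqref{Xt}.
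\end{proof}

\subsection{Bounds on System Matrices}

Define the linear map
\[
\cL(T,S)=\big((T-A_cTF^\top J^\top)\Sigma_r^{-1},\ (S-CTF^\top)\Sigma_x^{-1}\big).
\]
For $n<f\le\infty$, define the statistics
\[
T_f=\frac1N\sum_{k=1}^NQ_f^{-1}\lambda_k^fr_{k-1}^\top,\qquad S_e=\frac1N\sum_{k=1}^Ne_kx_k^\top,\qquad\ell_f=\cD\cL(T_f,S_e).
\]

\begin{lemma}\label{L5}
On $\cG_\eta$, the MOESP and CVA weightings give $\norm{\hat m-m}\lesssim\sqrt\eta$ with either realization. For the CVA method,
\begin{equation}\label{exp}
\hat m-m=\ell_f+\cO(\sqrt f\,\eta),\qquad\norm{\ell_f-\ell_\infty}\lesssim\rho^f\sqrt\eta,\qquad\norm{\ell_\infty}\lesssim\sqrt\eta .
\end{equation}
\end{lemma}

\begin{proof}
\textit{Shift realization.} Since $f>n$, we have $\sigma_n(\underline I\Gamma)\ge c$. Lemma \ref{L4} then bounds the errors in $\hat A$ and $\hat C$.

Next write $\tilde X=\tilde L_1Z_1+\tilde L_-Z_-$, where $Z_1$ is the first block of $Z$ and $\tilde L_1=[\hat K-K\ \ \hat B-B]$. We have $Z_1V^\top=\operatorname{diag}(\sigma_e^2I,\sigma_u^2I)+\cO(\sqrt\eta)$. Multiplying by $V^\top$ and using Lemma \ref{L3}(a) gives
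\[
\norm{\tilde L_1}\lesssim\norm{\tilde X}+\sqrt\eta\,\norm{\tilde L_-Z_-}\lesssim\norm{\tilde X}+\sqrt\eta\,\norm{\tilde L_1}.
\]
Thus $\norm{\tilde L_1}\lesssim\sqrt\eta$.

\textit{State realization.} Put $\tilde x_k=(\hat L-L)z_k$ and $T=\tilde XR_-^\top=\cO(\sqrt\eta)$. At the true parameters, the residuals of the two regressions are $\tilde x_{k+1}-A_c\tilde x_k$ and $e_k-C\tilde x_k$. The Gram matrices of the regressors are $\Sigma_r+\cO(\sqrt\eta)$ and $\Sigma_x+\cO(\sqrt\eta)$.

By Lemma \ref{L3}(a), the sample covariance of $\tilde x_k$ with $(u_k,e_k)$ is $\cO(\eta)$. By Lemma \ref{L3}(c), removing an end term from any of the averages costs $\cO(\eta)$. Using \eqref{FJ}, the averages of
\[
\tilde x_{k+1}r_k^\top,\qquad\tilde x_kx_k^\top,\qquad\tilde x_kr_k^\top
\]
are therefore $T$, $TF^\top$ and $TF^\top J^\top$, up to $\cO(\eta)$. The normal equations give $\hat\theta-\theta=\cL(T,S_e)+\cO(\eta)$, which is $\cO(\sqrt\eta)$.

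For CVA, \eqref{Xt} and Remark \ref{R1} give $T=T_f+\cO(s\sqrt\eta)$. This proves the first claim in \eqref{exp}. The other two follow from Lemma \ref{L3}(b), since $\lambda_k-\lambda_k^f=(A_c^f)^\top\lambda_{k+f}$ and $Q_\infty-Q_f=\cO(\rho^{2f})$.
\end{proof}

\subsection{Variance of the Linear Term}\label{S4C}

\begin{lemma}\label{L6}
For fixed $n<f\le\infty$, $\sqrt N\ell_f$ converges in law to $\mathcal N(0,\Sigma_f)$, where $\Sigma_f\succcurlyeq\Sigma_\infty=\SCR$. If $f<\infty$ and $A_c^f\ne0$, then $\Sigma_f\ne\SCR$. For a unit vector $v$, the standard deviation of $v^\top\ell_\infty$ is $\sqrt{v^\top\SCR v/N}+\cO(1/N)$.
\end{lemma}

\begin{proof}
In $\ell_f$, replace each term $e_{k+j}r_{k-1}^\top$ by $e_kr_{k-1-j}^\top$. This changes at most $2j$ boundary terms, each with weight $\cO(\rho^j)$. Up to a remainder bounded in $L^2$, we obtain
\[
N\ell_f=\sum_{k=1}^N\Xi_{f,k}e_k,
\]
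where $\Xi_{f,k}$ is stationary and linear in the data before time $k$. The martingale central limit theorem gives the limit, with $\Sigma_f=\sigma_e^2\E\,\Xi_{f,k}\Xi_{f,k}^\top$. The same representation gives the last claim, once $\Sigma_\infty$ is identified.

We first show that
\begin{equation}\label{unb}
\E\,\Xi_{f,k}\psi_k=\cD .
\end{equation}
For a direction $\dot\theta=(\dot F,\dot C)$,
\[
\dot y_k:=\psi_k\dot\theta=\dot Cx_k+C\dot x_k,\qquad\dot x_{k+1}=A_c\dot x_k+\dot Fr_k .
\]
The vector $\E\,\Xi_{f,k}\dot y_k$ is obtained from $\ell_f$ by replacing $e$ with $\dot y$ and averages with expectations. Now $\dot y_{k+j}$ equals $CA_c^j\dot x_k$ plus a linear combination of $r_k,\dots,r_{k+j}$. The input is white, so the conditional mean of this combination, given the data before $k$, is linear in $x_k$. Hence the conditional mean of $Q_f^{-1}\sum_{j<f}(CA_c^j)^\top\dot y_{k+j}$ is $\chi_k=\dot x_k+\Upsilon x_k$ for some matrix $\Upsilon$.

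The substitution thus turns $T_f$ into $\E\chi_kr_{k-1}^\top$. By \eqref{FJ}, it turns $\cL(T_f,S_e)$ into
\[
\big(\E[(\chi_{k+1}-A_c\chi_k)r_k^\top]\Sigma_r^{-1},\ \E[(\dot y_k-C\chi_k)x_k^\top]\Sigma_x^{-1}\big).
\]
This equals $\dot\theta$ plus the direction \eqref{gauge}, which proves \eqref{unb}.

Next,
\[
\psi_k^\top e_k=\Big(\sum_{j\ge0}(CA_c^j)^\top e_kr_{k-1-j}^\top,\ e_kx_k^\top\Big).
\]
So $\Xi_{\infty,k}=\mathcal R\psi_k^\top$ for a constant matrix $\mathcal R$, and \eqref{unb} says that $\mathcal R\cM=\cD$. Therefore $\Sigma_\infty=\sigma_e^2\mathcal R\cM\cM^\dagger\cM\mathcal R^\top=\SCR$. By \eqref{unb} again, $\E(\Xi_{f,k}-\Xi_{\infty,k})\Xi_{\infty,k}^\top=0$. Hence $\Sigma_f-\SCR$ is the covariance of $(\Xi_{f,k}-\Xi_{\infty,k})e_k$.

Suppose this covariance vanishes. Then $\cD\cL(T',0)=0$ almost surely, where
\[
T'=\sum_{j\ge0}d_je_kr_{k-1-j}^\top,\qquad d_j=(\mathbf 1_{j<f}Q_f^{-1}-Q_\infty^{-1})(CA_c^j)^\top .
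\]
The direction \eqref{gauge} equals $\cL(\Upsilon F\Sigma_r,0)$. Also $\cL(\cdot,0)$ is injective, because $A_c$ and $JF$ are stable. Thus $T'=\Upsilon F\Sigma_r$ for some random $\Upsilon$.

Take $0\ne w\in\ker F$ and put $\xi_k=r_k^\top\Sigma_r^{-1}w$. Then $T'\Sigma_r^{-1}w=0$. Since $e_k$ is independent of the past, $\sum_jd_j\xi_{k-1-j}=0$. The process $\xi_k$ has a nonzero rational spectral density, so all $d_j$ vanish. In particular $CA_c^j=0$ for $j\ge f$, and observability gives $A_c^f=0$.
\end{proof}

\section{Failure Exponents}\label{S5}

\subsection{Change of Measure}\label{S5A}

For any law $\QQ$ of the data and any event $\mathcal F$, the data processing inequality gives
\begin{equation}\label{com}
-\log\PP(\mathcal F)\le\frac{\KL(\QQ\|\PP)+\log2}{\QQ(\mathcal F)}.
\end{equation}
We construct two laws under which the estimate violates \eqref{det}. Each involves a large constant $M$. In this section, $o(1)$ tends to zero as $f\to\infty$ with $M$ fixed, uniformly over $p$ and $N$ in Assumption \ref{A2}.

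Under both laws, for $f\ge M^2$, the data are stationary Gaussian with bounded mean and spectral density between $cp^{-2}I$ and $\bar cpI$. Consider the window of $2p$ consecutive samples. Apply Lemma \ref{L1} with $t=p^3$ to the centered window divided by $\sqrt p$. Together with Chebyshev's inequality, it shows that, with $\QQ$-probability $1-o(1)$:
\begin{itemize}
\item the first and second sample moments of the window are within $\cO(p^3/\sqrt N)$ of their means;
\item the first and last columns of its data matrix are $\cO(p^2/\sqrt N)$.
\end{itemize}
Each population regression has coefficient $\cO(p^{3/2})$ and inverse Gram matrix $\cO(p^2)$. So $\hat\cH$ is within $\cO(p^7/\sqrt N)$ of its population version $\cH_\QQ$. Since $\norm Z\lesssim\sqrt p$ and $p\le N^{1/20}$,
\begin{equation}\label{pop}
\hat\cH=\cH_\QQ+o(1),\qquad\hat\cH Z=\cH_\QQ Z+o(1).
\end{equation}
We work on this event in both constructions.

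\begin{lemma}\label{L7}
Suppose every unit vector in the range of $\hat\Gamma$ has last block of norm at most $1/2$. If one of them, $w$, satisfies $\norm{(\bar I-\underline I)w}\le\vartheta$, then the shift realization has $|\det(I-\hat A)|\le3^n\vartheta$.
\end{lemma}

\begin{proof}
Take $\hat\Gamma$ orthonormal and write $w=\hat\Gamma a$. Then $(\underline I\hat\Gamma)^\dagger$ and $\hat A$ have norm at most $2$. Moreover $(\hat A-I)a=(\underline I\hat\Gamma)^\dagger(\bar I-\underline I)w$. So one singular value of $I-\hat A$ is at most $2\vartheta$, and the others are at most $3$.
\end{proof}

\subsection{Weighted Methods}

\begin{theorem}\label{T1}
Let Assumptions \ref{A1} and \ref{A2} hold. Use the MOESP or CVA weighting, with either realization. There is a system-dependent $\epsilon_0>0$ such that, for $p^3/\sqrt N\le\epsilon\le\epsilon_0$,
\[
c\min\{\epsilon^2,1/f\}\le I_N(\epsilon)\le\bar c\min\{\epsilon^2,1/f\}.
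\]
\end{theorem}

\begin{proof}
The first inequality follows from Lemmas \ref{L3} and \ref{L5} with $\eta=c\min\{\epsilon^2,1/f\}$.

Next let $\QQ$ be the law of the system with $[B\ K]$ multiplied by $1+3\epsilon/\norm m$. Its Markov vector is at distance $3\epsilon$ from $m$. The first inequality, applied to that system, gives $\QQ(\norm{\hat m-m}>\epsilon)\ge1/2$. The two covariance matrices of the data have eigenvalues in $[c,\bar c]$ and differ by $\cO(\epsilon)$ in norm. Hence $\KL(\QQ\|\PP)\lesssim N\epsilon^2$, and \eqref{com} gives $I_N(\epsilon)\lesssim\epsilon^2$.

It remains to prove $I_N(\epsilon_0)\lesssim1/f$ for $f$ above a constant.

\textit{A small offset.} Let $\QQ$ add to every output a fixed vector $d$ with $\norm d^2=M/f$. Then $\KL(\QQ\|\PP)\lesssim NM/f$. Let $\mathbf d$ stack $f$ copies of $d$. Let $\zeta$ and $\Sigma_z$ be the mean and covariance of $z_k$ under $\QQ$, and put
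\[
\kappa=\zeta^\top\Sigma_z^{-1}\zeta\ge cM,\qquad q=\frac\kappa{1+\kappa},\qquad g_k=\frac{\zeta^\top\Sigma_z^{-1}z_k}{1+\kappa}.
\]
The future inputs remain orthogonal to $z_k$. Up to an $\cO(N^{-2})$ truncation error, the Sherman-Morrison formula gives
\[
\cH_\QQ=\cH+(\mathbf d-\Gamma L\zeta)\,\frac{\zeta^\top\Sigma_z^{-1}}{1+\kappa}.
\]
The blocks of $L$ are summable, so $L\zeta=\cO(\norm d)=o(1)$. Under $\QQ$, both the mean and the second moment of $g_k$ equal $q$, and its variance is $\cO(1/M)$. The cross moment of $Lz_k$ and $g_k$ is $L\zeta=o(1)$.

Also $\norm{P_ZP_{U_f}}=o(1)$ and $\norm{W_1}\lesssim1$. By \eqref{pop},
\begin{equation}\label{split}
W_1\hat\cH Z\Pi=\big[W_1\Gamma\Sigma_x^{1/2}\ \ \sqrt q\,W_1\mathbf d\big]\,\mathcal V+o(1).
\end{equation}
Here $\mathcal V$ is the data matrix of $(\Sigma_x^{-1/2}Lz_k,\ g_k/\sqrt q)$, and $\mathcal V\mathcal V^\top=I+o(1)$.

\textit{The offset becomes the leading mode.} We have $\Omega=I$ for MOESP and $\Omega=(\Sigma_y+\mathbf d\mathbf d^\top)^{-1}+o(1)$ for CVA. The matrix $\Psi$ from \eqref{Om} has summable blocks, so $\Psi^\top\mathbf d=o(1)$. Hence the Gram matrix of the bracket in \eqref{split} is
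\[
\operatorname{diag}\big(\Sigma_x^{1/2}\Psi^\top\Gamma\Sigma_x^{1/2},\ q\,\mathbf d^\top\Omega\mathbf d\big)+o(1).
\]
For MOESP, the first block has eigenvalues in $[c,\bar c]$ and the second equals $qM$. For CVA, \eqref{Psi} shows that the first has eigenvalues in $[c,1-c]$, while the second is $1-\cO(1/M)+o(1)$.

For large $M$, the second block is thus the largest eigenvalue, with a gap. Up to $o(1)$, the range of $\hat\Gamma$ lies in the range of $[\Gamma\ \mathbf d]$ and contains $\mathbf d/\norm{\mathbf d}$. Up to sign and $o(1)$, the leading right singular vector in \eqref{split} is the last row of $\mathcal V$.

\textit{Shift realization.} Since $\Gamma^\top\mathbf d=o(1)$, unit vectors in the range of $[\Gamma\ \mathbf d]$ have last block $o(1)$. Also $(\bar I-\underline I)\mathbf d=0$. Lemma \ref{L7} gives $\det(I-\hat A)=o(1)$.

\textit{State realization.} Choose the basis in which the rows of $\hat LZ\Pi$ are the retained right singular vectors. Then the sample second moment of $\hat x_k$ is $I+o(1)$. As $ZZ^\top\succcurlyeq cI$, the matrix $\hat L$ is bounded, so end terms contribute $o(1)$.

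The matrix $\hat A$ is the coefficient of $\hat x_k$ in the regression of $\hat x_{k+1}$ on $(\hat x_k,u_k,y_k-\hat C\hat x_k)$. The last two regressors have Gram matrix at least $cI$, and they are orthogonal to the first up to $o(1)$. Hence
\[
\hat A=\frac1N\sum_{k<N}\hat x_{k+1}\hat x_k^\top+o(1),\qquad\norm{\hat A}\le1+o(1).
\]
The first coordinate of $\hat x_k$ is $\pm g_k/\sqrt q$ up to $o(1)$ in root mean square. It is therefore constant up to $\cO(M^{-1/2})+o(1)$. So the first row of $I-\hat A$, and with it $\det(I-\hat A)$, is $\cO(M^{-1/2})+o(1)$.

In both cases, fix $M$ large and then take $f$ large. By \eqref{det}, $\QQ(\norm{\hat m-m}>\epsilon_0)\ge1/2$. Now \eqref{com} gives $I_N(\epsilon_0)\lesssim1/f$.
\end{proof}

\subsection{The Unweighted Method}

Without $W_2$ there is another way to fail. The input may nearly vanish in a narrow frequency band, and the regression may then assign a large gain to that band.

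\begin{theorem}\label{T2}
Let Assumptions \ref{A1} and \ref{A2} hold. Use $W_1=I$, $W_2=I$ and the shift realization. There are system-dependent $\epsilon_0>0$ and $f_0$ such that, for $f\ge f_0$ and $p^3/\sqrt N\le\epsilon\le\epsilon_0$,
\[
c\,\epsilon^2\,\frac{\log^2(\mathrm ep/f)}p\le I_N(\epsilon)\le\bar c\,\frac{\log^2(\mathrm ep/f)}p .
\]
\end{theorem}

\begin{proof}
\textit{First inequality.} Take $\eta=c_2^2\epsilon^2\log^2(\mathrm ep/f)/p$, with $c_2$ small. On $\cG_\eta$, Lemma \ref{L2} and \eqref{row} give
\[
\norm{\hat\cH-\cH}\lesssim\sqrt{f\eta}\,\mathrm e^{34\sqrt{p\eta}}=c_2\epsilon\sqrt{f/p}\,\log(\mathrm ep/f)\,(\mathrm ep/f)^{34c_2\epsilon}\lesssim c_2\epsilon .
\]
Choose $\hat\Gamma=\hat U\hat U^\top\Gamma$, so that $\hat L=L+\hat\Gamma^\dagger(\hat\cH-\cH)$. Since $\sigma_n(\cH)\ge c$, both $\hat\Gamma-\Gamma$ and $\hat L-L$ are $\cO(c_2\epsilon)$. The same then holds for $\hat m-m$, so $\norm{\hat m-m}\le\epsilon$ on $\cG_\eta$.

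\textit{A narrowband filter.} Put $\nu=2+\lceil\log(p/f)\rceil$, $b=\lfloor p/\nu\rfloor$ and $\omega_0=\mathrm e\pi/b$. Then
\[
\omega_0\lesssim\nu/p=o(1),\qquad f\omega_0\lesssim1 .
\]
Let $a=(a_1,\dots,a_p)$ be the $\nu$-fold convolution of a constant sequence of length $b$, padded with zeros and scaled to unit norm. Its Fourier transform satisfies $|\hat a(\omega)|\le\sqrt p\,(\pi/(b|\omega|))^\nu$. Hence
\begin{equation}\label{tail}
\int_{\omega_0<|\omega|\le\pi}(\omega/\omega_0)^2|\hat a(\omega)|^2\,d\omega\le2p\omega_0\mathrm e^{-2\nu}\lesssim f/p .
\end{equation}
In particular, the first difference of $a$ has norm $\cO(\omega_0)$.

\textit{The law $\QQ$.} Give the first input $u^1$ the spectral density $\sigma_u^2\varphi$, where $\varphi=f/p$ for $|\omega|\le\omega_0$ and $\varphi=1$ elsewhere. Leave the other inputs unchanged. Drive \eqref{sys} with
\[
e_k=e'_k+\gamma v\sum_{j=1}^pa_ju^1_{k-j},\qquad\gamma=M/\sqrt f .
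\]
Here $v$ is a fixed unit vector, and $e'$ is i.i.d.\ $\mathcal N(0,\sigma_e^2I)$ and independent of $u$. As $|\gamma\hat a|^2\le p$, the spectral bounds of Section \ref{S5A} hold.

The data are a function of $x_{1-p}$ and the subsequent pairs $(u_k,e_k)$, which are independent under $\PP$. Apply the Gaussian divergence formula to these variables.
\begin{itemize}
\item The initial state contributes $\cO(p)$.
\item The trace term contributes at most $\bar c\gamma^2\int|\hat a|^2\varphi\lesssim M^2/p$ per sample, by \eqref{tail} and $\varphi\le1$.
\item The determinant term contributes at most the mean of $-\log\varphi$ per sample, which is $\cO(\nu^2/p)$. This holds because each conditional covariance is at least the one given the infinite past.
\end{itemize}
Thus $\KL(\QQ\|\PP)\lesssim N(\nu^2+M^2)/p$.

\textit{Failure under $\QQ$.} Substitute $e_k$ into \eqref{ext}. Every new input term is among the regressors, and the future of $e'$ is independent of them. Therefore
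\[
\hat\cH=\cH+\gamma H\mathcal A+o(1).
\]
Block row $i$ of $\mathcal A$ is $va^{(i)}$, where the row $a^{(i)}=(a_i,\dots,a_p,0,\dots,0)$ occupies the columns of $u^1_{k-1},\dots,u^1_{k-p}$. We have $\norm{a^{(i+1)}-a^{(i)}}\lesssim\omega_0$, which gives four facts.
\begin{enumerate}
\item For $i\le c/\omega_0$, the inner product of $a^{(i)}$ and $a^{(1)}$ is at least $1/2$. So $\norm{\mathcal A}\ge c\sqrt f$ and $\norm{\hat\cH}\ge cM-\bar c$.
\item Block row $i$ of $H\mathcal A$ is $\sum_{j<i}H_jva^{(i-j)}$. Consecutive rows differ by $\cO(\omega_0+\rho^i)$. So $\norm{(\bar I-\underline I)\hat\cH}\le\bar c+o(1)$.
\item Each block row of $\gamma H\mathcal A$ is $o(1)$. So the last block row of $\hat\cH$ is $o(1)$.
\item The first $n$ block columns of $\gamma H\mathcal A$ are $o(1)$, while those of $\cH$ have $n$-th singular value at least $c$. So $\sigma_n(\hat\cH)\ge c$.
\end{enumerate}
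By 3) and 4), the last block row of $\hat U$ is $o(1)$. By 1) and 2), its first column $w$ satisfies $\norm{(\bar I-\underline I)w}\lesssim1/M$.

Fix $M$ large and then $f_0$ large. Lemma \ref{L7} and \eqref{det} give $\QQ(\norm{\hat m-m}>\epsilon_0)\ge1/2$, and \eqref{com} finishes the proof.
\end{proof}

Theorems \ref{T1} and \ref{T2} have the following implications, within their stated ranges.
\begin{enumerate}
\item For the weighted methods, accuracy $\epsilon$ at confidence $1-\delta$ takes $N\asymp(\epsilon^{-2}+f)\log(1/\delta)$ samples. The past horizon does not multiply $\log(1/\delta)$.
\item For the unweighted method, the factor $p$ in the burn-in time of \cite{He24} is necessary up to $\log^2(\mathrm ep/f)$.
\item Fix a small $\epsilon$ and $f\ge f_0$, and let $p\asymp\log N$. The unweighted method fails with probability $\exp(-\Theta(N(\log\log N)^2/\log N))$. Inserting $W_2$ reduces this to $\exp(-\Theta(N))$. Here the constants may also depend on $\epsilon$ and $f$.
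\item PARSIM and the classical projection have exponents of the same order. In this setting, the order is determined by the horizons and the weighting.
\end{enumerate}

\section{Selection of the Future Horizon}\label{S6}

\subsection{Deterministic Horizons}

\begin{theorem}\label{T3}
Let Assumption \ref{A1} hold, and suppose $A_c$ is not nilpotent. Run the CVA method with deterministic horizons $f_N,p_N$ satisfying Assumption \ref{A2}. It is efficient if and only if $f_N\to\infty$. It is exponentially consistent if and only if $f_N$ is bounded. In particular, it is never both.
\end{theorem}

\begin{proof}
The second equivalence follows from Theorem \ref{T1}.

For the first, apply Lemma \ref{L5} with $\eta=p^3/N$. It shows that $\sqrt N(\hat m-m-\ell_{f_N})\to0$ in probability. The identities at the end of its proof also give $\E\norm{\ell_f-\ell_\infty}^2\lesssim\rho^{2f}/N$. If $f_N\to\infty$, Lemma \ref{L6} therefore gives efficiency. Otherwise $f_N$ equals some fixed $f$ along a subsequence, and the limiting covariance there is $\Sigma_f\ne\SCR$.
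\end{proof}

\subsection{A Data-Driven Horizon}

Let $\hat m_f$ be the CVA estimate with future horizon $f$. In PARSIM, one bank of $p$ ARX models supplies the regressions for all $f\le p$. We select the longest horizon whose model agrees with those from all shorter horizons:
\begin{equation}\label{rule}
\hat f=\max\big\{f:\ n<f\le p,\ \ \norm{\hat m_f-\hat m_g}\le1/g\ \text{ for all }n<g\le f\big\}.
\end{equation}
The set contains $n+1$, so $\hat f$ is well defined.

\begin{theorem}\label{T4}
Let Assumptions \ref{A1} and \ref{A2} hold. For a unit vector $v$, put $\sigma_v^2=v^\top\SCR v$.
\begin{enumerate}
\item[(i)] For every $0<t\le cN$, with probability at least $1-2\mathrm e^{-t}$,
\[
v^\top(\hat m_{\hat f}-m)\le\sigma_v\sqrt{\frac{2t}N}+\bar c\Big(\frac{t+p^3}N\Big)^{3/5}.
\]
\item[(ii)] The estimate $\hat m_{\hat f}$ is efficient. It satisfies $I_N(\epsilon)\ge c\epsilon^2$ for $p^3/\sqrt N\le\epsilon\le\epsilon_0$, so it is also exponentially consistent.
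\item[(iii)] Suppose $\sigma_v>0$. Every estimator $\check m$ that is consistent at all systems near the true one satisfies
\[
\limsup_{\epsilon\to0}\ \limsup_{N\to\infty}\ \frac{-\log\PP(v^\top(\check m-m)>\epsilon)}{N\epsilon^2}\le\frac1{2\sigma_v^2}.
\]
For $\hat m_{\hat f}$ equality holds, also when both upper limits are replaced by lower limits.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $p^3/N\le\eta\le c$ and $f_*=\min\{p,\lfloor\eta^{-3/5}\rfloor\}$. Since $f_*\eta\le\eta^{2/5}$, Lemma \ref{L5} applies on $\cG_\eta$ to all $n<g\le f_*$. It gives
\[
\norm{\hat m_g-m-\ell_\infty}\lesssim\eta^{7/10}+\rho^g\sqrt\eta .
\]
It follows that
\[
g\norm{\hat m_{f_*}-\hat m_g}\lesssim\eta^{1/10}+g\rho^g\sqrt\eta .
\]
For small $\eta$ the left side is therefore less than one, so $\hat f\ge f_*$.

If $f_*=p$, then $\hat f=p$ and $\rho^{f_*}\le N^{-2}$. Otherwise \eqref{rule} gives $\norm{\hat m_{\hat f}-\hat m_{f_*}}\le1/f_*\lesssim\eta^{3/5}$, and also $\rho^{f_*}\lesssim\eta^{3/5}$. In both cases,
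\begin{equation}\label{final}
\norm{\hat m_{\hat f}-m-\ell_\infty}\lesssim\eta^{3/5}\quad\text{on }\cG_\eta .
\end{equation}

\textit{Part (i).} The variable $v^\top\ell_\infty$ is a centered Gaussian quadratic form. Its matrix has norm $\cO(1/N)$, because the processes involved have bounded spectral densities. Combine \eqref{chaos} and Lemma \ref{L6} with \eqref{final} at $\eta=(t+p^3)/N$.

\textit{Part (ii).} At $\eta=p^3/N$, the remainder in \eqref{final} is $\cO(N^{-0.51})$, so Lemma \ref{L6} gives efficiency. At $\eta=c\epsilon^2$, \eqref{final} and $\norm{\ell_\infty}\lesssim\sqrt\eta$ give the bound on $I_N(\epsilon)$.

\textit{Part (iii).} Fix $\alpha>1$, and let $\QQ$ be the law of the system
\[
\theta'=\theta+\alpha\epsilon\,\sigma_e^2\sigma_v^{-2}\cM^\dagger\cD^\top v .
\]
Then $v^\top(m'-m)=\alpha\epsilon+\cO(\epsilon^2)>\epsilon$ for small $\epsilon$. By consistency, $\QQ(v^\top(\check m-m)>\epsilon)\to1$.

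The divergence per sample converges to the mean squared difference of the two one-step predictors under $\QQ$, divided by $2\sigma_e^2$. This equals $\alpha^2\epsilon^2/(2\sigma_v^2)+\cO(\epsilon^3)$, where the constant may depend on $v$ and $\alpha$. Apply \eqref{com}, and let $N\to\infty$, $\epsilon\to0$ and $\alpha\downarrow1$ in this order.

For the matching bound, apply (i) with $t=N\epsilon^2/(2\alpha^2\sigma_v^2)$. For small $\epsilon$ and large $N$, its right side is less than $\epsilon$. Take the same limits.
\end{proof}

\section{Discussion and Future Work}\label{S7}

A longer future horizon lowers the variance of CVA. It also lets an offset of power $\cO(1/f)$ displace a true mode, and the noise imitates such an offset with probability $\exp(-\cO(N/f))$. Comparing the models across horizons guards against this event at no first-order cost in variance. Three matters remain open.
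\begin{enumerate}
\item \emph{Constants.} Theorems \ref{T1} and \ref{T2} give orders of magnitude, and the bounds in Theorem \ref{T2} do not match in their dependence on $\epsilon$. Theorem \ref{T4} has the exact leading constant, but its exponent is proved optimal only as $\epsilon\to0$. The powers $1/20$ and $3/5$ and the tolerance $1/g$ were chosen to keep the proofs short.
\item \emph{Other horizons.} We assumed $f\le p$. The upper bound on the exponent of the unweighted method also needs $f\ge f_0$.
\item \emph{Other experiments.} We used whiteness of the input to make past data nearly orthogonal to future inputs, and to identify the Cram\'er-Rao variance. Colored inputs, feedback and poles on the unit circle need further arguments.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{VODM95} P. Van Overschee and B. De Moor, ``A unifying theorem for three subspace system identification algorithms,'' \emph{Automatica}, vol. 31, no. 12, pp. 1853--1864, 1995.
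\bibitem{Qin05} S. J. Qin, W. Lin, and L. Ljung, ``A novel subspace identification approach with enforced causal models,'' \emph{Automatica}, vol. 41, no. 12, pp. 2043--2053, 2005.
\bibitem{Larimore90} W. E. Larimore, ``Canonical variate analysis in identification, filtering, and adaptive control,'' in \emph{Proc. IEEE Conf. Decis. Control}, 1990.
\bibitem{BauerLjung02} D. Bauer and L. Ljung, ``Some facts about the choice of the weighting matrices in Larimore type of subspace algorithms,'' \emph{Automatica}, vol. 38, no. 5, pp. 763--773, 2002.
\bibitem{Bauer05} D. Bauer, ``Comparing the CCA subspace method to pseudo maximum likelihood methods in the case of no exogenous inputs,'' \emph{J. Time Ser. Anal.}, vol. 26, no. 5, pp. 631--668, 2005.
\bibitem{Tsiamis19} A. Tsiamis and G. J. Pappas, ``Finite sample analysis of stochastic system identification,'' arXiv:1903.09122, 2019.
\bibitem{Oymak19} S. Oymak and N. Ozay, ``Non-asymptotic identification of LTI systems from a single trajectory,'' in \emph{Proc. Amer. Control Conf.}, 2019.
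\bibitem{Lee22} H. Lee, ``Improved rates for prediction and identification of partially observed linear dynamical systems,'' arXiv:2011.10006, 2020.
\bibitem{He24} J. He, I. Ziemann, C. R. Rojas, and H. Hjalmarsson, ``Finite sample analysis for a class of subspace identification methods,'' arXiv:2404.17331, 2024.
\bibitem{He25} J. He, I. Ziemann, C. R. Rojas, S. J. Qin, and H. Hjalmarsson, ``Finite sample analysis of open-loop subspace identification methods,'' arXiv:2501.16639, 2025.
\bibitem{Jedra19} Y. Jedra and A. Proutiere, ``Sample complexity lower bounds for linear system identification,'' in \emph{Proc. IEEE Conf. Decis. Control}, 2019.
\bibitem{Bahadur60} R. R. Bahadur, ``On the asymptotic efficiency of tests and estimates,'' \emph{Sankhy\=a}, vol. 22, pp. 229--252, 1960.
\bibitem{DV85} M. D. Donsker and S. R. S. Varadhan, ``Large deviations for stationary Gaussian processes,'' \emph{Commun. Math. Phys.}, vol. 97, pp. 187--210, 1985.
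\bibitem{BGR97} B. Bercu, F. Gamboa, and A. Rouault, ``Large deviations for quadratic forms of stationary Gaussian processes,'' \emph{Stochastic Process. Appl.}, vol. 71, pp. 75--90, 1997.
\bibitem{Lepski90} O. V. Lepskii, ``On a problem of adaptive estimation in Gaussian white noise,'' \emph{Theory Probab. Appl.}, vol. 35, no. 3, pp. 454--466, 1990.
\bibitem{DLLO16} L. Devroye, M. Lerasle, G. Lugosi, and R. I. Oliveira, ``Sub-Gaussian mean estimators,'' \emph{Ann. Statist.}, vol. 44, no. 6, pp. 2695--2725, 2016.
\bibitem{BLM13} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{Ziemann23} I. Ziemann, ``A note on the smallest eigenvalue of the empirical covariance of causal Gaussian processes,'' \emph{IEEE Trans. Autom. Control}, 2023.
\bibitem{APS11} Y. Abbasi-Yadkori, D. P\'al, and C. Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2011.
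\end{thebibliography}

\end{document}
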